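\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tV}{\tilde{\mathcal{V}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dead}{\mathcal{S}_{\mathrm{dead}}}
\newcommand{\Xmax}{X_{\max}}
\newcommand{\Xmin}{X_{\min}}
\newcommand{\Wmax}{W_{\max}}

\title{A Short Proof of Early Neuron Alignment in Two-layer\\ ReLU Networks with Small Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
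This paper gives a short proof of the theorem of Min, Mallada and Vidal on training two-layer ReLU networks from small initialization. For $n$ inputs whose label-signed versions have pairwise cosines at least $\mu>0$, the theorem says that gradient flow makes every neuron specialize to one class or die within time $\cO(\frac{\log n}{\sqrt\mu})$, that the loss later decays like $\cO(\frac1t)$, and that the first layer has stable rank at most two in the limit. The original proof follows the direction of a neuron through all changes of its activation pattern. We estimate only the length of its path. A neuron has specialized once it has traveled farther than $1/\mu$ times its initial norm, and the distance traveled by a live neuron grows exponentially. The same growth estimate gives the time at which the loss starts to fall. The argument recovers the whole theorem and improves the alignment time to $\cO(1+\log\frac1\mu)$, independently of $n$.
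\end{abstract}

\section{Introduction}
The scale of the initial weights strongly affects which solution a neural network learns. For two-layer ReLU networks started near the origin, \citet{maennel2018gradient} described an early phase in which the neurons gather around a few directions determined by the data, before the loss has changed appreciably. A basic setting for studying this phase is \emph{orthogonally separable} data, where two inputs form an acute angle if their labels agree and an obtuse angle otherwise \citep{phuong2021inductive,wang2022convex}.

In this setting, \citet[Theorem 1]{min2024early} describe the entire gradient flow at a finite initialization scale. They bound the time that all neurons need to align, the scale that makes this possible, the time at which fitting begins, the loss afterwards, and the stable rank of the first layer. Their analysis has since been used to prove neural collapse \citep{min2025neural} and adapted to convolutional networks \citep{xiang2026alignment}. The proof takes fifteen lemmas, a case analysis of how long an activation pattern can last, a combinatorial comparison of sequences of patterns, and a second alignment argument for the fitting phase.

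\paragraph{Paper contributions:} We prove the same theorem, under the same assumptions, from four elementary lemmas. The proof never differentiates the direction of a neuron and never counts activation patterns. Its main tool is one linear differential inequality (Lemma~\ref{lem_growth}), which controls both the alignment time and the start of fitting. All constants are explicit. The resulting alignment time does not depend on $n$, and its logarithmic dependence on $\mu$ is optimal.

\paragraph{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\bar x=x/\|x\|$ for the direction of $x\neq0$, and $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\preceq$ is the positive semidefinite order. A dot denotes a time derivative, and relations involving derivatives hold for almost every time. A statement containing $\pm$ or $\mp$ is asserted for both choices of sign.

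\section{Preliminaries}
We fix the model, which is that of \citet{min2024early}, and then recall how alignment has been analyzed so far.

\subsection{Problem setting}
The data are nonzero inputs $x_1,\dots,x_n\in\mathbb{R}^D$ with labels $y_i\in\{-1,+1\}$, and both labels occur. The network and the loss are
\[
f(x)=\sum_{j=1}^h v_j\,\sigma(\ip{x}{w_j}),\qquad \cL=\sum_{i=1}^n\phi\big(y_if(x_i)\big),
\]
with weights $W=[w_1,\dots,w_h]\in\mathbb{R}^{D\times h}$ and $v\in\mathbb{R}^h$. Here $\sigma(q)=\max\{q,0\}$, and $\phi(q)$ is either $e^{-q}$ or $2\log(1+e^{-q})$. Dropping the factor $2$ from the logistic loss would only halve the speed of the flow.

Let $c_i=-\phi'(y_if(x_i))$. Since $-\phi'(q)$ equals $e^{-q}$ or $2/(1+e^q)$, we have $c_i>0$ and
\begin{equation}\label{eq_c}
|c_i-1|\le 2|f(x_i)|\ \text{ if } |f(x_i)|\le1,\qquad\quad c_i\ge\tfrac12\phi(y_if(x_i))\ \text{ if } y_if(x_i)\ge0 .
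\end{equation}
With the convention $\sigma'(0)=0$, gradient flow (GF) on $\cL$ reads
\begin{equation}\label{eq_gf}
\dot w_j=v_jg_j,\qquad \dot v_j=\ip{g_j}{w_j},\qquad\text{where}\quad g_j=\sum_{i:\ip{x_i}{w_j}>0}c_iy_ix_i .
\end{equation}
We call the inputs in this sum \emph{active} for $w_j$. A \emph{solution} is a locally absolutely continuous curve on $[0,\infty)$ that satisfies \eqref{eq_gf} almost everywhere. Given a matrix $W_0$ with nonzero columns and a scale $\epsilon>0$, the flow starts from
\begin{equation}\label{eq_init}
W(0)=\epsilon W_0,\qquad |v_j(0)|=\|w_j(0)\|\quad\text{for all }j\in[h].
\end{equation}
Let $\Xmin,\Xmax$ be the smallest and largest input norms, and let $W_{\min},\Wmax$ be the smallest and largest column norms of $W_0$.

Two standard facts follow directly \citep{du2018algorithmic,boursier2022gradient}. First, $v_j\dot v_j=\ip{w_j}{\dot w_j}$, so $|v_j|=\|w_j\|$ at all times. In particular,
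\begin{equation}\label{eq_f}
|f(x_i)|\le\Xmax\|W\|_F^2 .
\end{equation}
Second, $|\dot v_j|\le\|g_j\|\,|v_j|$ with $g_j$ locally bounded, so $v_j$ never vanishes and keeps its sign.

\subsection{Neural alignment with small initialization: an overview}
\paragraph{Prior analysis of the alignment phase:} While the weights are small, every $c_i$ is close to $1$. Then $g_j$ is close to $x_a(w_j)$, where
\[
x_a(w)=\sum_{i:\ip{x_i}{w}>0}y_ix_i,\qquad G(w)=\ip{x_a(w)}{w}=\sum_{i=1}^ny_i\,\sigma(\ip{x_i}{w}).
\]
The direction of a neuron with $v_j>0$ therefore approximately follows gradient ascent of $G$ on the unit sphere \citep{maennel2018gradient}. Quantitative analyses work with the resulting Riccati equation
\begin{equation}\label{eq_riccati}
\tfrac{d}{dt}G(\bar w_j)\simeq\|x_a(w_j)\|^2-G(\bar w_j)^2 .
\end{equation}
It has been used one activation pattern at a time \citep{wang2022convex,boursier2022gradient,chistikov2023learning,min2024early} and across patterns \citep{boursier2025early}.

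\paragraph{Difficulty in prior analyses:} The right-hand side of \eqref{eq_riccati} vanishes when $w_j$ is parallel to $x_a(w_j)$. One must therefore bound the angle between these vectors in every pattern that the neuron can visit, and make the approximation error smaller than the resulting drift.

\paragraph{Goal of this paper:} We want to avoid this degeneracy. The negative term in \eqref{eq_riccati} comes from normalizing $w_j$, so we leave $w_j$ unnormalized. This amounts to the classical substitution that turns a Riccati equation into a linear equation of second order.

\section{Convergence of Two-layer ReLU Networks with Small Initialization}
The data are assumed to be orthogonally separable.
\begin{assumption}\label{assump_data}
$\mu:=\min_{i,k}\ip{y_i\bar x_i}{y_k\bar x_k}>0$.
\end{assumption}
Let $\cI_\pm=\{i:y_i=\pm1\}$, $x_\pm=\sum_{i\in\cI_\pm}x_i$ and $n_{\min}=\min\{|\cI_+|,|\cI_-|\}$. The neurons split into the time-independent sets $\cV_\pm=\{j:\pm v_j>0\}$. We denote by $\cS_+$, $\cS_-$ and $\dead$ the sets of vectors $w$ for which $\{i:\ip{x_i}{w}>0\}$ equals $\cI_+$, $\cI_-$ and $\emptyset$, respectively. A neuron outside $\dead$ is \emph{live}.

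\subsection{Main results}
We keep the two remaining hypotheses of \citet{min2024early}. The first specifies the solutions under consideration.
\begin{definition}
A solution is \emph{regular} if no neuron ever leaves $\dead$.
\end{definition}
The second says that no neuron starts exactly in the direction of the opposite class mean.
\begin{assumption}\label{assump_init}
$\bar w_j(0)\ne\bar x_\mp$ for every $j\in\cV_\pm$. We let $\kappa\in(0,1]$ be the smallest of the $h$ numbers $\frac12\|\bar w_j(0)-\bar x_\mp\|$, $j\in\cV_\pm$.
\end{assumption}

\begin{theorem}\label{thm_main}
Let Assumptions \ref{assump_data} and \ref{assump_init} hold, and set
\[
t_1=\frac{4}{\Xmin}\log\frac{14}{\kappa\mu^2},\qquad T=\frac{1}{3n\Xmax}\log\frac{1}{\sqrt h\,\epsilon}.
\]
Suppose that
\begin{equation}\label{eq_eps}
\sqrt h\,\epsilon\le\min\Big\{\frac{\kappa}{4\Xmax\Wmax^2},\ e^{-3n\Xmax t_1}\Big\},
\end{equation}
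so that $t_1\le T$. Then every regular solution of \eqref{eq_gf} and \eqref{eq_init} has the following properties.
\begin{enumerate}[leftmargin=0.6cm]
\item (Early alignment) Each $j\in\cV_\pm$ has $w_j(t_1)\in\cS_\pm\cup\dead$. If $\ip{x_i}{w_j(0)}>0$ for some $i\in\cI_\pm$, then $w_j(t_1)\in\cS_\pm$.
\item (Final convergence and low-rank bias) After $t_1$, each neuron remains in whichever of $\cS_+,\cS_-,\dead$ contains it at $t_1$. Suppose that both sets $\tV_\pm=\{j:w_j(t_1)\in\cS_\pm\}$ are nonempty, and define $\omega>0$ by $\omega^2=\min_\pm\frac1h\sum_{j\in\tV_\pm}\|[W_0]_{:,j}\|^2$. Then:
\begin{itemize}[leftmargin=0.4cm]
\item There is a time $t_2$ with
\begin{equation}\label{eq_t2}
T\le t_2\le t_1+\frac{2}{\sqrt\mu\,n_{\min}\Xmin}\log\frac{12}{\kappa\mu\omega\sqrt{\Xmax}\,\sqrt h\,\epsilon}
\end{equation}
such that, for $\alpha=\frac{\mu\Xmin^2}{32\Xmax}$ and all $t\ge t_2$,
\[
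\cL(t)\le\frac{\cL(t_2)}{1+\alpha\cL(t_2)(t-t_2)}.
\]
\item $\|W(t)\|_2\to\infty$, and $\|W(t)\|_F^2\le2\|W(t)\|_2^2+\sqrt h\,\epsilon\Wmax^2$ for all $t\ge t_1$. Consequently $\limsup_{t\to\infty}\|W(t)\|_F^2/\|W(t)\|_2^2\le2$.
\end{itemize}
\end{enumerate}
\end{theorem}
Section~\ref{ssec_sketch} explains the idea. The complete proof is in Appendices \ref{app_growth}--\ref{app_conv} and relies on no result from the cited papers. We first comment on the statement.

\paragraph{Relation to the original statement:} \citet{min2024early} assume $\epsilon=\cO(\frac1{\sqrt h}\exp(-\frac{n\log n}{\sqrt\mu}))$ and reach the conclusions above with $t_1=\cO(\frac{\log n}{\sqrt\mu})$ and $t_2=\Theta(\frac1n\log\frac1{\sqrt h\epsilon})$, where the hidden constants depend on the data and the initialization. Theorem~\ref{thm_main} implies these bounds, and \eqref{eq_eps} admits every scale allowed by the explicit condition in their proof. Appendix~\ref{app_compare} checks both claims.

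\paragraph{Sharpness in $\mu$:} The term $\log\frac1\mu$ in $t_1$ is necessary. For $\mu\le\frac12$, take positive inputs $x_1=(1,0)$ and $x_2=(\mu,\sqrt{1-\mu^2})$, a negative input $-x_1$, and a single neuron with $v>0$ and $w(0)=\epsilon(1,-1)$. Here $\Xmin=1$ and $\kappa$ does not depend on $\mu$. Until $x_2$ becomes active, $\dot w=c_1\|w\|x_1$ with $c_1\le1$. Thus $\|w(t)\|\le\sqrt2\,\epsilon e^t$, and the second coordinate stays at $-\epsilon$. To activate $x_2$, the first coordinate must reach $\epsilon\sqrt{1-\mu^2}/\mu$. This takes time at least $\log\frac1{2\mu}$, for every $\epsilon$.

\subsection{Comparison with prior work}
\paragraph{Alignment under orthogonally separable data:} The one-way evolution of activation patterns and the reduction to two linear networks go back to \citet{phuong2021inductive}. \citet{wang2022convex} prove alignment, for an unspecified small $\epsilon$, of the neurons with $v_jG(w_j)>0$ at initialization. The closest work is \citet{min2024early}. They approximate the directional dynamics, obtain angular gaps by topological arguments, bound the lifetime of each activation pattern, and maximize the sum of these bounds over lattice paths. To bound $t_2$, they then prove a finer alignment with $x_\pm$. Lemmas~\ref{lem_growth} and~\ref{lem_norm} replace all of these steps.

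The routine parts of our proof are streamlined versions of theirs: the coherence bounds in Lemma~\ref{lem_data}(a,b), the Gr\"onwall estimate in Lemma~\ref{lem_small}, the inequality $\dot\cL\le-\alpha\cL^2$, and the rank bound. The rank bound uses the conservation law of \citet{arora2018optimization} in the manner of \citet{ji2019gradient} and \citet{le2022training}.

\paragraph{Alignment under other data models:} Two later works also avoid summing over activation patterns. \citet{boursier2025early} use $G(\bar w_j)$ as a potential for generic data, and we borrow their idea of differentiating $G$ across changes of pattern. Their general theorem concerns the first phase only, needs a stability analysis of the critical directions, and leaves the dependence on $n$ unspecified. \citet{xiang2026alignment} track the cosine between a convolutional filter and a fixed axis, and obtain an alignment time with no $\log n$ factor. They need the signed signals to lie in a narrow cone, which excludes small $\mu$. Finally, the unnormalized flow with all $c_i=1$, which motivates our proof, is the ``yardstick'' of \citet{chistikov2023learning}, who compare it with the true flow one pattern at a time.

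\subsection{Proof sketch for the alignment phase}\label{ssec_sketch}
Replacing $(y,v)$ by $(-y,-v)$ preserves \eqref{eq_gf}, $\cL$, $\mu$ and $\kappa$, and exchanges the two classes. It therefore suffices to treat $\cV_+$. Here and in the appendices, for a fixed $j\in\cV_+$ we abbreviate
\[
w=w_j,\qquad r=\|w\|=v_j,\qquad g=g_j,\qquad a=x_a(w),\qquad G=\ip{a}{w},
\]
so that $\dot w=rg$ and $\dot r=\ip{g}{w}$.

\paragraph{A long path ends in $\cS_+$:} By Assumption~\ref{assump_data}, the velocity $\dot w$ has cosine at least $\mu$ with every $y_ix_i$. Each $\ip{y_i\bar x_i}{w}$ thus gains at least $\mu$ per unit of path length. It starts no lower than $-r(0)$, so $w\in\cS_+$ once the path is longer than $r(0)/\mu$.

\paragraph{A live neuron has a long path:} If all $c_i$ were exactly $1$, we would have $\dot r=G$ and $\dot G=\|a\|^2r$, that is,
\[
\ddot r=\|a\|^2\,r .
\]
The activation pattern enters only through $\|a\|$, which is at least $\Xmin$ for a live neuron. From any instant, a positive solution of this equation grows exponentially either forward or backward in time. The next lemma is the rigorous version for the true flow.

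\begin{lemma}\label{lem_growth}
Let $j\in\cV_+$ and $\lambda>0$, and put $E_\pm=\lambda r\pm G$. Suppose that throughout a time interval $J$ we have $\|a\|\ge2\lambda$, and $|c_i-1|\le\frac12$ for all inputs active for $w$. Then
\[
E_\pm(t\pm s)\ge e^{\lambda s}E_\pm(t)\qquad\text{whenever } s\ge0 \text{ and } t,\,t\pm s\in J.
\]
\end{lemma}
We apply the lemma from the midpoint of $[0,t_1]$. Both $E_+$ and $E_-$ are at most three times the speed, and their sum is $2\lambda r$. The path length is therefore at least of order $e^{\lambda t_1/2}\,r(t_1/2)$.

\paragraph{Choice of $t_1$ and $\epsilon$:} Assumption~\ref{assump_init} prevents the neuron from heading straight for the origin, which gives $r\ge\frac{\kappa\mu}{8}r(0)$ (Lemma~\ref{lem_norm}). The path is then long enough when $e^{\lambda t_1/2}$ is of order $1/(\kappa\mu^2)$, and this determines $t_1$. Condition \eqref{eq_eps} keeps the $c_i$ close to $1$ up to that time.

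\section{Conclusion}
On orthogonally separable data, all motion of a neuron is progress toward its own class, so alignment follows from a lower bound on path length. One linear differential inequality supplies this bound and also determines when fitting begins. This gives the theorem of \citet{min2024early} with a shorter proof and with an alignment time that is independent of $n$ and logarithmic in $1/\mu$.

\appendix

\section{Proof of Lemma \ref{lem_growth}: Growth of a Live Neuron}\label{app_growth}
The proof of Theorem~\ref{thm_main} uses Assumption~\ref{assump_data} only through the following lemma.

\begin{lemma}\label{lem_data}
Let $A\subseteq[n]$, $a=\sum_{i\in A}y_ix_i$ and $g=\sum_{i\in A}c_iy_ix_i$, with arbitrary $c_i>0$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\ip{y_k\bar x_k}{g}\ge\mu\|g\|$ for every $k\in[n]$;
\item $\|g\|\ge\sqrt\mu\,\Xmin\sum_{i\in A}c_i$, and $\|a\|\ge\Xmin$ if $A\ne\emptyset$;
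\item if $\delta\ge0$ and $|c_i-1|\le\delta$ for all $i\in A$, then $\|g-a\|\le\delta\|a\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $\ip{y_k\bar x_k}{g}\ge\mu\sum_{i\in A}c_i\|x_i\|\ge\mu\|g\|$. For (b) and (c), expand
\[
\Big\|\sum_{i\in A}b_iy_ix_i\Big\|^2=\sum_{i,k\in A}b_ib_k\ip{y_ix_i}{y_kx_k}
\]
with $b_i=c_i$, $b_i=1$ and $b_i=c_i-1$. Every inner product on the right is at least $\mu\Xmin^2>0$, and the diagonal ones are at least $\Xmin^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_growth}]
The functions $p_i=\ip{x_i}{w}$ and $\sigma(p_i)$ are locally absolutely continuous in time. Where both are differentiable, the derivative of $\sigma(p_i)$ is $\dot p_i$ if $p_i>0$. Otherwise it is $0$, because $\sigma(p_i)$ is at its minimum. Hence $G=\sum_iy_i\sigma(p_i)$ is locally absolutely continuous, with $\dot G=\ip{a}{\dot w}=r\ip{a}{g}$.

On $J$ we have $\|g-a\|\le\frac12\|a\|$ by Lemma~\ref{lem_data}(c). Therefore
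\[
\dot G\ge\tfrac12\|a\|^2r,\qquad |\dot r-G|=|\ip{g-a}{w}|\le\tfrac12\|a\|r .
\]
Since $\|a\|\ge2\lambda$, it follows that
\[
\pm\dot E_\pm=\dot G\pm\lambda\dot r\ \ge\ \tfrac12\|a\|\big(\|a\|-\lambda\big)r\pm\lambda G\ \ge\ \lambda^2r\pm\lambda G=\lambda E_\pm .
\]
Thus $e^{-\lambda t}E_+(t)$ is nondecreasing and $e^{\lambda t}E_-(t)$ is nonincreasing on $J$, which is the claim.
\end{proof}

\section{Proof for Theorem \ref{thm_main}: Early Alignment Phase}\label{app_align}
In this appendix and the next, the hypotheses of Theorem~\ref{thm_main} are in force.

\subsection{Auxiliary lemmas}
Up to time $T$, we bound the weights from above and from below.

\begin{lemma}\label{lem_small}
For $t\le T$ we have $\|W(t)\|_F^2\le\sqrt h\,\epsilon\Wmax^2\le\frac{\kappa}{4\Xmax}$, and $|c_i(t)-1|\le\frac\kappa2$ for all $i$.
\end{lemma}
\begin{proof}
Let $B=\sqrt h\,\epsilon\Wmax^2$. By \eqref{eq_eps}, $B\le\frac{\kappa}{4\Xmax}$ and $\|W(0)\|_F^2\le\sqrt h\,\epsilon B<B$. Until $\|W\|_F^2$ first reaches $B$, \eqref{eq_c} and \eqref{eq_f} give $|c_i-1|\le\frac\kappa2$, and hence $\|g_j\|\le\frac32n\Xmax$ for all $j$. Up to that time, $\frac{d}{dt}\|W\|_F^2\le3n\Xmax\|W\|_F^2$, so $\|W(t)\|_F^2\le e^{3n\Xmax t}\sqrt h\,\epsilon B$. This is less than $B$ for $t<T$.
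\end{proof}

\begin{lemma}\label{lem_norm}
For $j\in\cV_+$ and $t\le T$ we have $r(t)\ge\frac{\kappa\mu}{8}r(0)$.
\end{lemma}
\begin{proof}
Suppose that a unit vector $u$ satisfies $\ip{u}{w(s)}\ge0$, and that $\ip{u}{g}\ge\gamma\|g\|$ on $[s,t)$ for some $\gamma>0$. Since $\dot w=rg$,
\begin{equation}\label{eq_drift}
r(t)\ge\ip{u}{w(t)}\ge\gamma\int_s^t\|\dot w\|\ge\gamma\big(r(s)-r(t)\big),\qquad\text{so}\qquad r(t)\ge\frac{\gamma}{1+\gamma}\,r(s).
\end{equation}
We use this before and after the first time $\tau\in[0,\infty]$ at which $\ip{y_kx_k}{w}\ge0$ for some $k$.

Before $\tau$, the active inputs are exactly the negative ones, so $a=-x_-$. Let $u$ be the direction of $\bar w(0)-\bar x_-$, which bisects $w(0)$ and $a$. Then $\ip{u}{\bar w(0)}=\ip{u}{\bar a}=\frac12\|\bar w(0)-\bar x_-\|\ge\kappa$. By Lemmas~\ref{lem_data}(c) and~\ref{lem_small}, $\|g-a\|\le\frac\kappa2\|a\|$ up to time $T$, so
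\[
\ip{u}{g}\ge\tfrac\kappa2\|a\|\ge\tfrac\kappa3\|g\| .
\]
Now \eqref{eq_drift} with $s=0$ and $\gamma=\frac\kappa3$ gives $r(t)\ge\frac\kappa4r(0)$ for $t\le\min\{\tau,T\}$.

If $\tau<t\le T$, take $s=\tau$, $u=y_k\bar x_k$ and $\gamma=\mu$, as Lemma~\ref{lem_data}(a) allows. This gives $r(t)\ge\frac\mu2r(\tau)\ge\frac{\kappa\mu}8r(0)$.
\end{proof}

\subsection{Proof for early alignment phase}
\begin{proof}[Proof of Theorem \ref{thm_main}: First Part]
Fix $j\in\cV_+$. By Lemma~\ref{lem_data}(a), on all of $[0,\infty)$,
\begin{equation}\label{eq_mono}
\tfrac{d}{dt}\ip{y_i\bar x_i}{w}\ge\mu\|\dot w\|\ge0\qquad\text{for every }i\in[n].
\end{equation}
In particular, a positive input that is active at time $0$ stays active, and then the neuron never dies. It remains to show that $w(t_1)\notin\dead$ implies $w(t_1)\in\cS_+$.

By regularity, such a neuron is live on all of $[0,t_1]$. On this interval $\|a\|\ge\Xmin$ by Lemma~\ref{lem_data}(b), and $|c_i-1|\le\frac12$ by Lemma~\ref{lem_small}. So Lemma~\ref{lem_growth} applies with $\lambda=\Xmin/2$. Moreover, $\|g\|\ge\frac12\|a\|$ by Lemma~\ref{lem_data}(c), and therefore
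\[
E_\pm\le\tfrac32\|a\|r\le3\|g\|r=3\|\dot w\| .
\]
Let $m=t_1/2$, so that $e^{\lambda m}-1=\frac{14}{\kappa\mu^2}-1>\frac{12}{\kappa\mu^2}$. Using Lemma~\ref{lem_growth}, the identity $E_++E_-=2\lambda r$, and then Lemma~\ref{lem_norm}, we get
\[
3\int_0^{t_1}\|\dot w\|\ \ge\ \int_0^m\big(E_+(m+s)+E_-(m-s)\big)\,ds\ \ge\ 2r(m)\big(e^{\lambda m}-1\big)\ >\ \frac{3r(0)}{\mu}.
\]
Integrating \eqref{eq_mono} now gives $\ip{y_i\bar x_i}{w(t_1)}\ge-r(0)+\mu\int_0^{t_1}\|\dot w\|>0$ for every $i$. Hence $w(t_1)\in\cS_+$.
\end{proof}

\section{Proof for Theorem \ref{thm_main}: Final Convergence}\label{app_conv}
By \eqref{eq_mono}, a neuron of $\cV_+$ cannot leave $\cS_+$. By symmetry a neuron of $\cV_-$ cannot leave $\cS_-$, and by regularity no neuron leaves $\dead$. Since $\tV_\pm\subseteq\cV_\pm$ by the first part, all activation patterns are constant after $t_1$.

Assume now that $\tV_\pm\ne\emptyset$ and $t\ge t_1$. Let $W_\pm,v_\pm$ collect the weights of the neurons in $\tV_\pm$, let $N_\pm=\|W_\pm\|_F^2=\|v_\pm\|^2$, and let $\cL_\pm$ be the part of the loss due to $\cI_\pm$. For $i\in\cI_+$,
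\begin{equation}\label{eq_fplus}
0<f(x_i)=x_i^\top W_+v_+\le\Xmax N_+ .
\end{equation}
The pair $(W_+,v_+)$ follows the gradient flow of the smooth function $\cL_+=\sum_{i\in\cI_+}\phi(x_i^\top W_+v_+)$:
\begin{equation}\label{eq_lin}
\dot W_+=g_+v_+^\top,\qquad\dot v_+=W_+^\top g_+,\qquad g_+=\sum_{i\in\cI_+}c_ix_i .
\end{equation}
All entries of $v_+$ and $\dot v_+$ are positive, so $N_+$ is increasing. Each statement below about the positive class holds for the negative class by symmetry.

\subsection{Proof of final convergence}
\textbf{Bounds on $t_2$:} Let $t_2^\pm=\inf\{t\ge t_1:N_\pm(t)>\frac1{4\Xmax}\}$ and $t_2=\max\{t_2^+,t_2^-\}$. Lemma~\ref{lem_small} gives $t_2\ge T$.

On $[t_1,t_2^+)$, \eqref{eq_c} and \eqref{eq_fplus} give $|c_i-1|\le\frac12$ for $i\in\cI_+$. Each $j\in\tV_+$ has $a=x_+$, so Lemma~\ref{lem_growth} applies with $\lambda=\|x_+\|/2$. Since $0\le G\le2\lambda r$, it yields
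\[
3\lambda r(t)\ge E_+(t)\ge e^{\lambda(t-t_1)}E_+(t_1)\ge e^{\lambda(t-t_1)}\lambda r(t_1).
\]
Bound $r(t_1)$ by Lemma~\ref{lem_norm}, square, and sum over $j\in\tV_+$. For $t_1\le t<t_2^+$ we obtain
\[
\frac1{4\Xmax}\ge N_+(t)\ge\Big(\frac{\kappa\mu}{24}\Big)^2e^{\|x_+\|(t-t_1)}\,h\epsilon^2\omega^2 .
\]
By Lemma~\ref{lem_data}(b) with unit coefficients, $\|x_+\|\ge\sqrt\mu\,n_{\min}\Xmin$. Solving for $t$ gives the upper bound in \eqref{eq_t2}.

\medskip\noindent
\textbf{Convergence after $t_2$:} For $t\ge t_2$, we use \eqref{eq_lin}, Lemma~\ref{lem_data}(b) and the second bound in \eqref{eq_c} to get
\[
-\dot\cL_+\ge\|\dot W_+\|_F^2=N_+\|g_+\|^2\ge\frac{\mu\Xmin^2}{4\Xmax}\Big(\frac{\cL_+}{2}\Big)^2=2\alpha\cL_+^2 .
\]
Adding the two classes, $-\dot\cL\ge2\alpha(\cL_+^2+\cL_-^2)\ge\alpha\cL^2$. Thus $1/\cL(t)\ge1/\cL(t_2)+\alpha(t-t_2)$, which is the stated rate.

\subsection{Proof of low-rank bias}
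By \eqref{eq_lin}, $v_+v_+^\top-W_+^\top W_+$ is constant after $t_1$. Hence
\[
v_+(t)v_+(t)^\top\preceq W_+(t)^\top W_+(t)+v_+(t_1)v_+(t_1)^\top .
\]
Comparing largest eigenvalues, and using $\|W_+\|_2\le\|W\|_2$, we find $N_+(t)\le\|W(t)\|_2^2+N_+(t_1)$. The same holds for $N_-$, and dead neurons do not move. By Lemma~\ref{lem_small},
\[
\|W(t)\|_F^2\le2\|W(t)\|_2^2+\|W(t_1)\|_F^2\le2\|W(t)\|_2^2+\sqrt h\,\epsilon\Wmax^2 .
\]
Finally, $\cL\to0$ forces $|f(x_i)|\to\infty$. By \eqref{eq_f}, $\|W\|_F\to\infty$, and so $\|W\|_2\to\infty$. Dividing the last display by $\|W(t)\|_2^2$ bounds the stable rank and completes the proof of Theorem~\ref{thm_main}.\qed

\section{Recovering the Original Bounds}\label{app_compare}
We check that Theorem~\ref{thm_main} contains Theorem~1 of \citet{min2024early}. Note that $n\ge2$.

\medskip\noindent
\textbf{The times $t_1$ and $t_2$:} Since $\log\frac1{\mu^2}\le\frac4{\sqrt\mu}$, we have $t_1=\cO(\frac{\log n}{\sqrt\mu})$, with a constant depending only on $\Xmin$ and $\kappa$. Since $t_1\le T$ and $\omega\ge W_{\min}/\sqrt h$, the bounds \eqref{eq_t2} give $t_2=\Theta(\frac1n\log\frac1{\sqrt h\epsilon})$. As in their Appendix~D, the constants for $t_2$ depend on $\mu$, the class proportions, the input norms and the initial shape.

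\medskip\noindent
\textbf{The scale in their statement:} We have $\frac{\log n}{\sqrt\mu}\ge\frac{\log n}2+\frac{\log2}{2\sqrt\mu}$. Also, $3\Xmax t_1-\frac{\log 2}{2\sqrt\mu}\le M$ for all $\mu\in(0,1]$, with $M$ depending only on $\kappa$ and $\Xmax/\Xmin$. Hence
\[
3n\Xmax t_1-\frac{n\log n}{\sqrt\mu}\le n\Big(M-\frac{\log n}{2}\Big),
\]
which is bounded above in $n$. So \eqref{eq_eps} holds whenever $\epsilon\le\frac{C}{\sqrt h}\exp(-\frac{n\log n}{\sqrt\mu})$, for a constant $C>0$ depending only on $\kappa,\Xmin,\Xmax,\Wmax$.

\medskip\noindent
\textbf{The scale in their proof:} Their Appendix~C needs a number $\zeta\in(0,1]$ with $\ip{\bar w_j(0)}{\bar x_\mp}<\sqrt{1-\zeta}$ for all $j\in\cV_\pm$. With $s=1/(\zeta\sqrt\mu)$, their explicit condition on $\epsilon$ implies
\[
\sqrt h\,\epsilon\le\min\Big\{\frac{\zeta}{4n\Xmax\Wmax^2},\ \exp\Big(-\frac{64\,n\Xmax\,s\log n}{\Xmin}\Big)\Big\}.
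\]
The largest of these inner products is $1-2\kappa^2$, so $\kappa\ge\sqrt\zeta/2\ge\zeta/n$. Furthermore,
\[
3\Xmin t_1\le12\log(28s^4)\le42s\le64s\log n .
\]
Each entry of this minimum is therefore at most the corresponding entry in \eqref{eq_eps}.

\section{Solutions to the Differential Inclusion}
Theorem~\ref{thm_main} also covers regular solutions of the Clarke inclusion $(\dot W,\dot v)\in-\partial\cL$, because under Assumption~\ref{assump_data} they satisfy \eqref{eq_gf}. For such a solution the equation for $\dot v_j$ is unchanged, and $\dot w_j=v_j\sum_i\theta_{ij}c_iy_ix_i$ with $\theta_{ij}\in\partial\sigma(\ip{x_i}{w_j})\subseteq[0,1]$. This can differ from $v_jg_j$ only when $\ip{x_k}{w_j}=0$ for some $k$. An absolutely continuous function has zero derivative almost everywhere on its zero set, so at almost every such time
\[
0=\ip{y_kx_k}{\dot w_j}=v_j\sum_i\theta_{ij}c_i\ip{y_kx_k}{y_ix_i}.
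\]
All the $c_i$ and all the inner products in the sum are positive. Hence $v_j\theta_{ij}=0$ for every $i$, and $\dot w_j=0=v_jg_j$.

\end{document}
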